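# Which Sensor-shifts Allow Transfer? A Dichotomy for Imitation Learning and Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Under sensor-shift, a demonstrator, the spectator who records it and the agent being trained all see a hidden state through different sensors. We determine which sensors allow learning from such recordings when the state has many coordinates and an arbitrary unknown distribution.

For finite sensors with a full-support demonstrator, imitation obeys a dichotomy. Either every finite policy class Π can be imitated from poly(1/ε)·log|Π| demonstrations, whatever the dimension d, or no poly(d, 1/ε) bound holds even for classes of two policies. The first case occurs exactly when the target agent can simulate the demonstrator's sensor and the spectator is less noisy than a demonstrator who occasionally gets a second look. For Gaussian sensors the condition is σ_T ≤ σ_D and σ_S < σ_D.

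We also classify the sensors for action-effect inference. That task has polynomial sample complexity only if the spectator never confuses two states that the demonstrator's sensor distinguishes.

## 1 Introduction

**Motivation.** Third-party recordings are a cheap source of demonstrations, but they do not show what the demonstrator saw. Etesami and Geiger (2020) gave a causal model for this problem. They computed the set of mechanisms compatible with the recorded distribution and bounded the error of several proxies. Their work leaves open a question that comes before any data are collected: *how good must our sensor be, compared with the demonstrator's?*

**Example 1 (Drone with dropouts).** A traffic scene consists of d binary features with arbitrary dependence. The driver misreads each feature independently with probability 0.1, and so will our agent. A drone records each feature correctly, but drops it with probability ζ ∈ (0,1).

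The drone's sensor is invertible, so the driver's behavior is identified at the population level for every ζ. However, inversion amplifies errors exponentially in d. For ζ ≤ 0.2 the drone can simulate the driver's sensor, but cloning on the simulated readings is biased, because the driver acted on different readings.

Our results show that imitation has polynomial sample complexity exactly when ζ < 0.36, and that the sample size then does not depend on d. Inferring the effect of the driver's actions is not polynomial for any ζ > 0.

**Main tasks, approach and contributions:** We study both tasks of Etesami and Geiger, action-effect inference and imitation. To compare candidate policies one needs the *squares* of their action probabilities given the hidden state. Two independent demonstrator readings would supply these squares. We show that a second reading of an arbitrarily small fraction of the coordinates is enough, and that the spectator must be at least this informative.

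- We give a necessary and sufficient condition on the three sensors for polynomial imitation. The same condition characterizes dimension-free imitation (Theorem 2, the main result). It involves a single coordinate and does not require an invertible sensor.
- We find the exact threshold for Gaussian sensors, with no linearity or smoothness assumption on the policies (Theorem 3).
- We characterize polynomial and dimension-free action-effect inference. For this task the two conditions differ (Theorem 1).

All proofs are in the supplement.

## 2 Related work

In *causal imitation learning*, Zhang, Kumor and Bareinboim (2020) give a complete graphical criterion for imitability. A graph does not record noise levels, so it cannot separate the cases of Example 1. Bo and Ghassami (2026) identify a causal imitation target from proxies under rank or completeness conditions. Without sensor-shift, behavioral cloning needs a sample size logarithmic in the policy class (Foster, Block and Misra 2024). We determine when this property survives sensor-shift.

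In *learning from corrupted data*, the closest general result is by van Rooyen and Williamson (2015). They correct the loss with a left inverse of the corruption, and their general bound scales with the norm of that inverse. For d noisy coordinates the norm is exponential in d. We also use a corrected loss, but we do not invert the sensor.

In the *measurement error* literature, Kuroki and Pearl (2014) restore effects by matrix inversion. McCaffrey, Lockwood and Setodji (2013) introduced the corrected propensity weights that we approximate in Theorem 1. Our Gaussian model mixes Berkson and classical errors, which Carroll, Delaigle and Hall (2007) treat by deconvolution. Extrapolating in a noise parameter goes back to Cook and Stefanski (1994).

Two of our *tools* come from information theory. The first is the less noisy order of Körner and Marton (1977), in the χ² form of Makur and Polyanskiy (2018). The second is an estimator for lossy population recovery, due to Polyanskiy, Suresh and Wu (2017), who sharpened Moitra and Saks (2013). The reduction to that estimator, the converse results and the resulting classifications are, to our knowledge, new.

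## 3 Background

**Conventions:** Outside Section 7.2, a *sensor* is a stochastic matrix $K(k|x)$ on a finite state alphabet $\mathcal X$, with zero columns deleted. It acts independently on the coordinates of $x\in\mathcal X^d$, and we use the same letter for the product sensor.

For a function $f$ of the reading, $Kf(x)$ is its mean given $x$. For a signed measure $u$ on states, $uK$ is its image under $K$. For a function $b$ on states, $u(b)$ is its integral and $bu$ is the pointwise product. We write $\|u\|=\sum_x|u(x)|$, and $|\cdot|$ for the Euclidean norm of a vector.

Let $V_K\subseteq\mathbb R^{\mathcal X}$ be the span of the one-coordinate likelihoods $x\mapsto K(k|x)$. A function lies in $V_K$ exactly when it is annihilated by every $u$ with $uK=0$. Let $V_K^2$ be the span of the products of two members of $V_K$.

**Comparing sensors:** $K$ is a *garbling* of $T$ if $K=TG$ for a stochastic matrix $G$. For a positive probability vector $q$ and a vector $u$ of total mass zero, the Fisher information in direction $u$ is

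$$I_K(q,u)=\sum_k \frac{(uK)(k)^2}{(qK)(k)}.$$

Let $\eta(K|S)\in[0,\infty]$ be the least constant such that $I_K\le\eta I_S$ for all such $q,u$. We call $S$ *less noisy* than $K$, written $S\succeq K$, if $\eta(K|S)\le1$. This holds whenever $K$ is a garbling of $S$. The converse is false.

## 4 Setting and problem formulation

### 4.1 General model

We use the causal model of Etesami and Geiger. The state $X\in\mathcal X^d$ has an arbitrary unknown law $p$. Given $X$, the readings $Y_S,Y_D,Y_T$ are drawn independently from known sensors $S,D,T$.

In the source domain, the action $A$ is drawn from $\pi_D(\cdot|Y_D)$ on a finite set $\mathcal A$. In the target domain it is drawn from $\pi_T(\cdot|Y_T)$. Both domains share $p$ and an arbitrary unknown mechanism $P(Z|A,X)$ for an outcome $Z\in[0,1]$.

We observe $n$ independent source copies of $(Y_S,A,Z)$, and we know a finite class $\Pi$ containing $\pi_D$. The *behavior* of a policy $\pi\in\Pi$ is $b_\pi=D\pi$, its vector of action probabilities given the state.

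**Assumption 1.** All entries of $D$ are positive.

Etesami and Geiger assume full support throughout. We need it only for $D$, and Remark 1 weakens it.

### 4.2 Problem formulation

**Task 1 (Action-effect inference).** Let $T=D$ and $\mathcal A=\{0,1\}$, and let every policy in $\Pi$ give each action probability at least 1/4. Given a target policy $\pi_T$, estimate its expected outcome $J(\pi_T)$ within $\varepsilon$. Constant target policies give $\mathbb E[Z\mid do(a)]$.

**Task 2 (Imitation).** Output a target policy whose loss

$$\ell(\pi_T)=\mathbb E_p\,\mathrm{TV}\big(P_T(A,Z|X),P_S(A,Z|X)\big)=\mathbb E_p\,\mathrm{TV}\big(T\pi_T(X),\,b_{\pi_D}(X)\big)$$

is at most $\varepsilon$.

Fix the sensors. The *sample complexity* of a task is the least $n$ such that, for every class of at most $M$ policies, some procedure succeeds with probability at least 3/4 in every compatible model. A task is *polynomial* if this number is bounded by a polynomial in $d,1/\varepsilon,|\mathcal A|,M$. It is *dimension-free* if the number stays bounded in $d$ for each fixed $\varepsilon,|\mathcal A|,M$.

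## 5 Basic step for both tasks: a partial second look

For a sensor $K$ and $t\in[0,1]$, define

$$K_t(k,k'|x)=(1-t)K(k|x)\mathbf 1\{k=k'\}+tK(k|x)K(k'|x).$$

This sensor reads each coordinate once and, with probability $t$, reads it again independently.

**Proposition 1.** Let $t\in(0,1]$ and $\beta\in(0,1)$. In any dimension, for every vector-valued $f$ with $|f|\le1$, there is a real function $F$ such that

$$\|F\|_\infty\le\beta^{2-2/t},\qquad \big|K_tF(x)-|Kf(x)|^2\big|\le\beta\quad\text{for all }x.$$

The spectator can use $F$ even if it cannot simulate $K_t$.

**Proposition 2.** Let $S\succeq K$. In any dimension, for every real $F$ there is an $h$ with $Sh=KF$ and $S(h^2)\le\|F\|_\infty^2$ at every state.

**Proposition 3.** If $K$ has positive entries, $\eta(K|S)<1$ and $V_K^2\subseteq V_S$, then $\eta(K_t|S)<1$ for all small $t>0$.

Now suppose that $\eta(D|S)\ge1$ or $V_D^2\not\subseteq V_S$. Then there are two state laws that look alike to the spectator, while the same policy appears less responsive under one of them.

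**Proposition 4.** Let Assumption 1 hold. Below, $P,Q$ are laws on some $\mathcal X^d$, $f$ takes values in $[-1,1]$, and $b=Df$.

(i) If $\eta(D|S)\ge1$, then for every $\delta>0$ there are $d,P,Q,f$ with
$$\|(P-Q)S\|\le\delta,\qquad P(|b|)\ge1-\delta,\qquad Q(|b|)\le\delta.$$

(ii) If $\eta(D|S)\ge1$ or $V_D^2\not\subseteq V_S$, then there is a $c\in[0,1)$ such that for every $\delta>0$ there are $d,P,Q,f$ with
$$\|(P-Q)S\|\le\delta,\qquad \|(b(Q-cP))S\|\le\delta,\qquad P(|b|)\ge\tfrac14.\tag{1}$$

## 6 Solution of the action-effect task

Let $\mathcal B_D$ be the space of functions on $\mathcal X$ that depend only on the row $D(\cdot|x)$. It is the algebra generated by $V_D$.

**Theorem 1.** Let Assumption 1 hold.

(i) Task 1 is dimension-free if and only if $\eta(D|S)<1$ and $\mathcal B_D\subseteq V_S$. If the inclusion fails, the effect is not identifiable in general, even for $d=1$.

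(ii) Task 1 is polynomial if and only if $S(\cdot|x)$ and $S(\cdot|x')$ have disjoint supports whenever $D(\cdot|x)\ne D(\cdot|x')$. Otherwise it needs $\exp(\Omega(\log^2(1/\varepsilon)))$ samples in dimension $O(\log^2(1/\varepsilon))$.

All these lower bounds hold even when $p$ and $\pi_D$ are known.

## 7 Solution of the imitation task

### 7.1 Exact criterion in the discrete case

**Theorem 2.** Under Assumption 1, the following are equivalent.

(a) Task 2 is polynomial.

(b) Task 2 is dimension-free.

(c) There is a constant $C$, depending only on the sensors, such that $C(|\mathcal A|/\varepsilon^2)^C\log(2M)$ demonstrations suffice in every dimension.

(d) $D$ is a garbling of $T$, and $S\succeq D_t$ for some $t>0$.

(e) $D$ is a garbling of $T$, $\eta(D|S)<1$, and $V_D^2\subseteq V_S$.

The positive direction uses the following method, where $D=TG$ and $S\succeq D_t$.

> **Algorithm 1: Imitation by a partial second look**
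>
> 1. Set $\beta=\varepsilon^2/|\mathcal A|$. For each $\pi\in\Pi$, obtain $F_\pi$ from Proposition 1 with $K=D$ and $f=\pi$.
> 2. By Proposition 2, obtain $h'_\pi$ with $Sh'_\pi=D_tF_\pi$, and $h_{\pi,a}$ with $Sh_{\pi,a}=b_\pi(a|\cdot)$.
> 3. Estimate the mean of $h'_\pi(Y_S)-2h_{\pi,A}(Y_S)$ by a median of means.
> 4. Let $\hat\pi$ minimize the estimate. Return $\pi_T=G\hat\pi$.

**Proposition 5.** Under (d), and without Assumption 1, Algorithm 1 has loss at most $\varepsilon$ with probability at least $1-\delta$ once
$$n\ge C_0\,(|\mathcal A|/\varepsilon^2)^{4/t-2}\log(2|\Pi|/\delta).$$
Here $C_0$ is an absolute constant.

The negative direction amplifies Proposition 4.

**Proposition 6.** Suppose (1) holds in dimension $d_0$. For every $k\ge1$ and every target sensor, there is a class of two binary policies in dimension $(2k-1)d_0$ that requires at least $\delta^{-k}$ demonstrations at accuracy
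$$\varepsilon_k=\frac1{40}\Big(\frac{1-c}{32}\Big)^{2k-1}.$$

In Example 1, $V_S=\mathbb R^{\mathcal X}$. Relative to a perfect sensor, the drone retains a fraction $1-\zeta$ of the Fisher information. The driver retains at most $0.8^2$, with equality at the uniform $q$. Hence $\eta(D|S)=0.64/(1-\zeta)$, which gives the threshold 0.36.

**Example 2 (Equal sensors are not enough).** If $S=D$ and $D$ has two different rows, then $\eta(D|S)=1$. An independent copy of the demonstrator's own noisy sensor therefore does not allow polynomial imitation.

**Example 3 (Imitation without identifiable effects).** Let $\mathcal X=\{1/5,2/5,3/5,4/5\}$. Let $D=T$ output one Bernoulli($x$) draw, and let $S$ output the sum of two. Then $D_1$ is a garbling of $S$, so imitation is polynomial. But $\dim V_S=3$ and $\dim\mathcal B_D=4$. So $S$ is not invertible, and action effects are not identifiable.

**Remark 1 (Supports).** Statements (a)–(d) remain equivalent if any two rows of $D$ have equal or disjoint supports. This includes every deterministic demonstrator sensor.

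**Remark 2 (Trajectories).** Consider $H$ steps with a memoryless demonstrator, fresh sensor noise at each step, and arbitrary dynamics driven by states and actions. Couple the two agents until their actions first differ. The total variation distance between their state-action trajectories is then at most the sum of the one-step losses under the demonstrator's state laws. Proposition 5 allows any state law, so it applies at each step with accuracy $\varepsilon/H$. The resulting sample size is polynomial in $H$ and independent of $d$.

### 7.2 Exact criterion in the Gaussian case

Now let $X\in\mathbb R^d$, and let the sensors add isotropic Gaussian noise with variances $\sigma_S^2$, $\sigma_D^2>0$ and $\sigma_T^2$. Policies are arbitrary measurable functions.

**Theorem 3.** Task 2 is polynomial if and only if it is dimension-free, and this happens exactly when
$$\sigma_T\le\sigma_D\quad\text{and}\quad\sigma_S<\sigma_D.$$
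In that case, with $\rho=\sigma_S^2/\sigma_D^2$, success with probability $1-\delta$ takes at most
$$C_0\,(|\mathcal A|/\varepsilon^2)^{2\max\{1,\ \rho/(1-\rho)\}}\log(2|\Pi|/\delta)$$
demonstrations.

## 8 Conclusions

A comparison of the sensors on one coordinate decides whether demonstrations transfer in high dimension. Imitation is feasible exactly when the target can simulate the demonstrator and the spectator is less noisy than a demonstrator with an occasional second look. Action-effect inference asks for strictly more.

The results concern worst-case sample size, with known sensors whose noise is independent across coordinates. We make no claim about running time or about optimality of the exponent in Proposition 5. Necessity of (d) for arbitrary patterns of zeros in $D$ is not claimed either.

# Supplement: proofs

We use three standard facts.

**Noise stability** (O'Donnell 2014, Chapters 8 and 11). Let $W$ have independent coordinates. Let $W'$ keep each coordinate with probability $z$ and resample it otherwise. Then
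$$\mathbb E\langle f(W),f(W')\rangle=\sum_k v_kz^k,\qquad v_k\ge0,\quad v_0=|\mathbb Ef|^2,\quad \sum_kv_k=\mathbb E|f|^2.$$
The same expansion holds for $z$-correlated uniform signs or standard Gaussians, with $z\in[-1,1]$. We call the $v_k$ the *weights* of $f$.

**Median of means** (Lugosi and Mendelson 2019). If a variable has variance at most $v\ge\beta^2$, its mean can be estimated within $\beta$, with probability $1-\delta$, from $O(v\beta^{-2}\log(2/\delta))$ samples.

**Two-point bound.** Suppose no output succeeds in both of two models, and their one-sample laws are at $\|\cdot\|$-distance $\Delta$. Success with probability 3/4 forces the $n$-sample laws to be at distance at least 1. Hence $n\ge1/\Delta$.

## A Proofs for Section 5

### Proof of Proposition 1

Put $s=t/2\le1/2$.

*Step 1: population recovery.* There is a function $g$ on $\{0,\dots,d\}$ with
$$\|g\|_\infty\le\beta^{2-1/s},\qquad \big|\mathbb E\,g(\mathrm{Bin}(k,s))-\mathbf 1\{k=0\}\big|\le\beta\quad(0\le k\le d).\tag{2}$$
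This is due to Polyanskiy, Suresh and Wu (2017), and we recall their argument.

Let $\Gamma_{kj}=\Pr(\mathrm{Bin}(k,s)=j)$ and $\tau=\beta^{(1-s)/s}$. Linear programming duality gives
$$\min_g\Big[\max_k|(\Gamma g)_k-\mathbf 1\{k=0\}|+\tau\|g\|_\infty\Big]=\max\{\Delta_0:\|\Delta\|\le1,\ \|\Delta\Gamma\|\le\tau\}.$$
For a feasible $\Delta$, let $H(z)=\sum_k\Delta_kz^k$. Then $|H|\le1$ on the unit disc. The polynomial $H(1-s+sz)$ has coefficient vector $\Delta\Gamma$, so $|H|\le\tau$ on the disc with center $1-s$ and radius $s$.

The map $z\mapsto(1+z)/(1-z)$ sends the two boundary circles to the vertical lines with real parts $0$ and $(1-s)/s\ge1$. It sends $0$ to $1$. The three-lines theorem gives $|\Delta_0|\le\tau^{s/(1-s)}=\beta$. A minimizing $g$ therefore satisfies (2).

*Step 2: reduction to (2).* Let $(W,W')$ be a reading of $K_t$. For $\sigma\in\{\pm1\}^d$, let $W^\sigma_i$ be $W_i$ if $\sigma_i=1$, and $W'_i$ otherwise. Let $\omega_j(W,W')$ be the weights of the function $\sigma\mapsto f(W^\sigma)$. They are nonnegative, sum to at most 1, and do not involve $x$. Set
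$$F=\sum_jg(j)\,\omega_j .$$
Then $\|F\|_\infty\le\beta^{2-2/t}$.

Fix $x$, and let $v_k$ be the weights of $f$ under the product law $K(\cdot|x)$. Take $z$-correlated $\sigma,\sigma'$. The pairs $(W^\sigma_i,W_i^{\sigma'})$ are independent across $i$. Each pair consists of two independent readings with probability $t(1-z)/2$, and of one repeated reading otherwise. Computing $\mathbb E\langle f(W^\sigma),f(W^{\sigma'})\rangle$ in two ways gives
$$\sum_j\mathbb E[\omega_j|x]\,z^j=\sum_kv_k(1-s+sz)^k.\tag{3}$$
Comparing coefficients yields $K_tF(x)=\sum_kv_k\,\mathbb E\,g(\mathrm{Bin}(k,s))$. By (2), this is within $\beta$ of $v_0=|Kf(x)|^2$. ∎

### Proof of Proposition 2

We combine the known tensorization of the less noisy order with a duality argument in the style of Barankin (1949).

If $u$ has mass $m$, then $I_K(q,u)=I_K(q,u-mq)+m^2$. By this identity and homogeneity, $I_K\le I_S$ holds for all positive vectors $q$ and all $u$.

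Now take $q>0$ and $u$ on $\mathcal X^d$, and any product of sensors. Group the terms of its Fisher information by the readings outside coordinate $i$. Each group is a one-coordinate Fisher information for the $i$th sensor, at a positive vector. Replacing $K$ by $S$ one coordinate at a time therefore proves $I_K\le I_S$ in dimension $d$.

For a positive probability vector $q$ on $\mathcal X^d$, Cauchy–Schwarz gives
$$|u(KF)|\le\|F\|_\infty I_K(q,u)^{1/2}\le\|F\|_\infty I_S(q,u)^{1/2}.$$
So $uS/qS\mapsto u(KF)$ is a well-defined functional of norm at most $\|F\|_\infty$ on a subspace of $L^2(qS)$. Its Riesz representative $h$ satisfies $Sh=KF$ and $q(S(h^2))\le\|F\|_\infty^2$.

The function $q\mapsto\inf\{q(S(h^2)):Sh=KF\}$ is concave and nonnegative, so the bound extends to the boundary of the simplex. The minimax theorem gives
$$\inf_{h:\,Sh=KF}\ \max_xS(h^2)(x)\le\|F\|_\infty^2.$$
Since $S$ has no zero column, the objective is coercive and the infimum is attained. ∎

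### Proof of Proposition 3

Since $V_{K_1}=V_K^2\subseteq V_S$, the vector $uK_1$ is a fixed linear function of $uS$. The entries of $qK_1$ are bounded below uniformly in $q$, and those of $qS$ are at most 1. Hence $I_{K_1}\le CI_S$ for some constant $C$. Joint convexity of $(y,z)\mapsto y^2/z$ gives
$$I_{K_t}\le(1-t)I_K+tI_{K_1}\le\big((1-t)\eta(K|S)+tC\big)I_S.$$
The last factor is below 1 for small $t$. ∎

### Proof of Proposition 4(i)

The policy will be a parity of many nearly certain bits. One ambiguous bit randomizes the parity, and we hide such a bit from the spectator. The hiding step is the truncated second-moment method of sparse detection (Ingster and Suslina 2003).

*One block.* Fix $L\ge1$. Since $\eta(D|S)\ge1$, we can choose $q,u$ with $I_D(q,u)=1$ and $I_S(q,u)\le1+L^{-2}$. Put $g=uD/qD$ and $s=uS/qS$. For large $m$, define
$$Q_0=q^{\otimes m},\qquad P_\pm=(q\pm Lu/\sqrt m)^{\otimes m},\qquad P_0=\tfrac12(P_++P_-).$$
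Let $f_0(w)=\operatorname{sign}\sum_lg(w_l)$ and $b_0=Df_0$.

By the central limit theorem, $m^{-1/2}\sum_lg(w_l)$ tends in law to $N(0,1)$ under $Q_0D$, and to $N(\pm L,1)$ under $P_\pm D$. Thus $Q_0(b_0)\to0$. With $\Phi$ the normal distribution function, we also have, for large $m$,
$$P_0(|b_0|)\ge1-3\Phi(-L).\tag{4}$$

Let $a$ be the smallest entry of $D$, and write $D(\cdot|x)=(1-a)D'(\cdot|x)+a\,qD$. Then $D'$ is stochastic and $qD'=qD$. So $b_0=D'Rf_0$, where $R$ resamples each coordinate from $qD$ with probability $a$. By Jensen's inequality and the noise stability expansion,
$$Q_0(b_0^2)\le (Q_0D)\big((Rf_0)^2\big)\le Q_0(b_0)^2+(1-a)^2.$$
For large $m$, therefore,
$$Q_0(|b_0|)\le1-a/2.\tag{5}$$

The inequality of arithmetic and geometric means gives
$$\frac{P_0S}{Q_0S}(y)\ge\prod_l\big(1-L^2s(y_l)^2/m\big)^{1/2}.$$
Under $Q_0S$, the right side tends in probability to $e^{-L^2I_S/2}\ge e^{-(L^2+1)/2}$. Put $\Lambda=Q_0S/P_0S$ and $B=2e^{L^2/2}$. It follows that $(Q_0S)(\Lambda>B)\to0$.

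*Hiding one block.* Let $N=\lceil\sqrt L\,e^{L^2/2}\rceil$ and $P_1=P_0^{\otimes N}$. Obtain $Q_1$ by drawing one uniformly chosen block from $Q_0$ instead. The ratio $Q_1S/P_1S$ is the average of $\Lambda$ over the $N$ blocks. Under $P_0S$, the variable $\Lambda\mathbf 1\{\Lambda\le B\}$ has variance at most $B$. Hence, for large $m$,
$$\|(P_1-Q_1)S\|\le\sqrt{B/N}+2(Q_0S)(\Lambda>B)\le2L^{-1/4}.$$

*Parity.* Take $P=P_1^{\otimes k}$ and $Q=Q_1^{\otimes k}$. Let $f$ be the product of $f_0$ over all $kN$ blocks, so that $b$ is the product of $b_0$ over these blocks. The Gaussian tail bound gives $N\Phi(-L)\le L^{-1/2}$. With (4) and (5),
$$\|(P-Q)S\|\le2kL^{-1/4},\qquad P(|b|)\ge1-3kL^{-1/2},\qquad Q(|b|)\le(1-a/2)^k.$$
Choose $k$, then $L$, then $m$ sufficiently large. ∎

### Proof of Proposition 4(ii)

If $\eta(D|S)\ge1$, part (i) gives (1) with $c=0$. So assume $\eta(D|S)<1$, which implies $V_D\subseteq V_S$, and assume $V_D^2\not\subseteq V_S$. The construction is a discrete counterpart of the non-identifiability of Gaussian regression with unknown measurement variance (Reiersøl 1950).

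By polarization, there are $b_0=Df_0$ and $u$ with $uS=0$ and $\kappa:=u(b_0^2)\ne0$. Note that $u(1)=u(b_0)=0$. Let $q$ be uniform on $\mathcal X$. After shifting and scaling $f_0$, and scaling $u$, we may assume
$$q(b_0)=0,\qquad |f_0|\le1,\qquad |u|\le q/2,\qquad \kappa<0.$$
Set $c=e^\kappa$.

Fix $L>0$. For large $d$, $j\in\{0,1\}$ and $|\theta|\le L$, the vector
$$p_{j,\theta}=q+ju+\theta\,b_0u/\sqrt d$$
is a probability vector. Let $P$ and $Q$ be the averages of $p_{0,\theta}^{\otimes d}$ and $p_{1,\theta}^{\otimes d}$ over a uniform $\theta\in[-L,L]$. Since $uS=0$, we have $PS=QS$.

Define $\psi(w)=\prod_l(1+if_0(w_l)/\sqrt d)$. Then $|\psi|\le2$, and
$$\Psi(x):=D\psi(x)=\prod_l(1+ib_0(x_l)/\sqrt d)$$
satisfies $|\Psi|\ge1$. On the spectator's one-coordinate alphabet, put
$$r=\frac{(b_0q)S}{qS},\qquad s=\frac{(b_0u)S}{qS},\qquad v=\frac{(b_0^2u)S}{qS}.$$
Their means under $qS$ are $0$, $0$ and $\kappa$. Expectations below are under $(qS)^{\otimes d}$. Relative to this law, $(\Psi p_{j,\theta}^{\otimes d})S$ has density
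$$M_j(\theta)=\prod_l\Big(1+\frac{ir(y_l)+(\theta+ij)s(y_l)}{\sqrt d}+\frac{i\theta v(y_l)}d\Big).$$
Extend the polynomial $M_0$ to the rectangle $|\operatorname{Re}z|\le L$, $0\le\operatorname{Im}z\le1$. We need two estimates.

First, the modulus of one factor of $M_0(z)$ is
$$1+\frac{s\operatorname{Re}z}{\sqrt d}+\frac{\tfrac12(r+s\operatorname{Im}z)^2-v\operatorname{Im}z}{d}+O(d^{-3/2}).$$
So, uniformly on the rectangle,
$$\mathbb E|M_0(z)|\to\exp\big(\tfrac12\mathbb E(r+s\operatorname{Im}z)^2-\kappa\operatorname{Im}z\big)\le C_1,\tag{6}$$
where $C_1$ does not depend on $L$. In the same way, $\mathbb E|M_0(z)|^2=(1+O(1/d))^d$ is bounded for fixed $L$.

Second, the $l$th factor of $M_1(\theta)$ equals that of $M_0(\theta+i)$ plus $v(y_l)/d$. Uniformly in $y$ and $\theta$, therefore,
$$M_1(\theta)/M_0(\theta+i)=\exp\Big(d^{-1}\sum_lv(y_l)+O(d^{-1/2})\Big).$$
This ratio is bounded and tends to $c$ in $L^2$. By Cauchy–Schwarz,
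$$\sup_\theta\mathbb E|M_1(\theta)-cM_0(\theta+i)|\to0.\tag{7}$$

By Cauchy's theorem, $\int_{-L}^L(M_0(\theta+i)-M_0(\theta))\,d\theta$ is a difference of integrals of $M_0$ over two vertical segments of length 1. Combining this with (6) and (7) gives
$$\limsup_{d\to\infty}\|(\Psi(Q-cP))S\|\le C_1/L.$$
Choose $L>C_1/\delta$, and then $d$ large.

One of $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$ has mean absolute value at least 1/2 under $P$. Let $f$ be half of the corresponding part of $\psi$. Since $c$ is real, (1) follows. ∎

## B Proof of Theorem 1

The upper bounds use Proposition 5, whose proof in Part C does not depend on this part.

*Sufficiency in (i).* Put $K^0=D$ and $K^{j+1}=(K^j)_{t_j}$. By induction and Proposition 3, we can choose $t_j>0$ so that every $K^j$ has positive entries, $V_{K^j}\subseteq\mathcal B_D$, and $\eta(K^j|S)<1$.

Consider a family of functions of the state, ranging over all dimensions. Call it *$j$-approximable* if for every $\beta>0$ there is a $C$ such that each member is uniformly within $\beta$ of some $K^jF$ with $\|F\|_\infty\le C$. Such families are uniformly bounded, are closed under linear combinations, and are also $(j+1)$-approximable. By Proposition 1 and polarization, the product of two $j$-approximable families is $(j+1)$-approximable.

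Thus any fixed polynomial in two behaviors is $j$-approximable for some $j$. Approximate $(y,z)\mapsto y/z$ by a polynomial on $[0,1]\times[1/4,1]$, and apply Proposition 2. For every $\hat\pi\in\Pi$ we obtain functions $h_a$ with
$$\Big|Sh_a-\frac{b_{\pi_T}(a|\cdot)}{b_{\hat\pi}(a|\cdot)}\Big|\le\beta,\qquad S(h_a^2)\le C(\beta),$$
where $C(\beta)$ depends neither on $d$ nor on the policies.

Learn $\hat\pi$ from half of the data by Proposition 5. On the other half, average $Zh_A(Y_S)$. Given $X$, the reading $Y_S$ is independent of $(A,Z)$. So the mean of this average is
$$\sum_a\mathbb E_p\big[b_{\pi_D}(a|X)\,\mathbb E[Z|a,X]\,Sh_a(X)\big],$$
which is within $\beta+4\ell(\hat\pi)$ of $J(\pi_T)$. Chebyshev's inequality gives a sample size independent of $d$.

*Sufficiency in (ii).* The spectator can read off the row of $D$ in every coordinate. It can therefore simulate $D_1$, so Proposition 5 applies with $t=1$. It can also evaluate the ratio above exactly, and this ratio is at most 4. The same estimator then has polynomial sample complexity.

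*A lower-bound device.* Fix a state law $\mu$, a policy with propensity $w(x)=b_{\pi_D}(1|x)\in[1/4,3/4]$, and a signed measure $\nu$ with $|\nu|\le\mu$. Let $Z=0$ after action 0. After action 1, let $Z$ be Bernoulli with mean $\frac12\pm\nu/(8\mu w)$ on the support of $\mu$.

The two values of $\mathbb E[Z|do(1)]$ differ by $|\nu(1/w)|/4$. The observed laws are at distance $\|\nu S\|/2$. The two-point bound gives
$$n\ge2/\|\nu S\|\qquad\text{whenever }\varepsilon<|\nu(1/w)|/8.\tag{8}$$

*Necessity in (i).* Suppose $\mathcal B_D\not\subseteq V_S$. Take $d=1$ and $\mu$ uniform. Choose $|f|\le1$ so that $b=Df$ takes different values on different rows of $D$. The powers of $b$ span $\mathcal B_D$. So there is a $\nu$ with $|\nu|\le\mu$, $\nu S=0$ and $\nu(b^k)\ne0$ for some $k$.

The analytic function $z\mapsto\nu(1/(1-zb))$ is then nonzero at some $z\in(0,1/2]$. For the policy $\pi_D(1|\cdot)=(1-zf)/2$, the two models have the same observed law and different effects.

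Suppose instead that $\eta(D|S)\ge1$. Take $P,Q,f$ from Proposition 4(i), and set $\mu=(P+Q)/2$ and $\nu=(P-Q)/2$. The policies $(2\pm f)/4$ have propensities $w_\pm$ with
$$1/w_++1/w_-=16/(4-b^2).$$
As $\delta\to0$, the $\nu$-integral of this function tends to $2/3$. So for small $\delta$, one of the two signs has $\nu(1/w_\pm)\ge1/4$. By (8), accuracy $1/40$ needs at least $4/\delta$ samples, and $\delta$ is arbitrary.

*Necessity in (ii).* Take two states with different rows of $D$ and overlapping rows of $S$, and label them $\pm1$. Choose $f_0$ with $Df_0(\pm1)=\pm1$. For $k\ge1$, let $d=2k^2$ and let $\mu$ be uniform on $\{\pm1\}^d$. Put $\tau=\arctan d^{-1/2}$ and $\phi(x)=\tau\sum_lx_l$. Then
$$D\Big[\prod_l(1+if_0(y_l)/\sqrt d)\Big]=(1+1/d)^{d/2}e^{i\phi}.$$
Hence $\cos\phi=Df$ on $\{\pm1\}^d$ for some $f$ with $|f|\le B:=\exp(\|f_0\|_\infty^2/2)$. Set $z=1/(2B)$, $\pi_D(1|\cdot)=(1-zf)/2$ and $\nu=\cos(k\phi)\,\mu$.

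Since $d$ is even, $\mu(\cos j\phi)=\cos^d(j\tau)\ge0$ for all $j$. The product $\cos(k\phi)\cos^l\phi$ is a nonnegative combination of such cosines, and for $l=k$ its constant term is $2^{-k}$. Therefore
$$\nu(1/w)=2\sum_{l\ge0}z^l\mu\big(\cos(k\phi)\cos^l\phi\big)\ge2(z/2)^k.$$
On the other hand,
$$\|\nu S\|\le\Big(\tfrac12\sum_y\big|e^{ik\tau}S(y|1)+e^{-ik\tau}S(y|{-1})\big|\Big)^d\le\vartheta^{2k^2}.$$
Here $\vartheta<1$ does not depend on $k$, because the two rows overlap and $k\tau\in[0.6,0.71]$.

By (8), $n\ge2\vartheta^{-2k^2}$ whenever $\varepsilon<(z/2)^k/4$. The largest such $k$ is $\Theta(\log(1/\varepsilon))$, which gives the stated bound. ∎

## C Proofs for Section 7

### Proof of Proposition 5

Since $D$ is a garbling of $D_t$, we have $S\succeq D$. So all the functions in Step 2 exist. Write $b_*=b_{\pi_D}$.

Given $X$, the action $A$ and the reading $Y_S$ are independent. The score in Step 3 therefore has mean within $\beta$ of
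$$p\big(|b_\pi|^2-2\langle b_\pi,b_*\rangle\big)=p\big(|b_\pi-b_*|^2\big)-p\big(|b_*|^2\big).$$
Its second moment is at most $2\beta^{4-4/t}+8\le10\beta^{4-4/t}$.

With $n\ge C_0\beta^{2-4/t}\log(2|\Pi|/\delta)$, a union bound shows that all the means are estimated within $\beta$ with probability at least $1-\delta$. On this event, comparing $\hat\pi$ with $\pi_D$ gives $p(|b_{\hat\pi}-b_*|^2)\le4\beta$. Since $TG\hat\pi=b_{\hat\pi}$, Cauchy–Schwarz gives
$$\ell(\pi_T)\le\tfrac12\sqrt{4\beta|\mathcal A|}=\varepsilon.\qquad∎$$

### Proof of Proposition 6

Put $\lambda=1/(1-c)$ and
$$\mu=\tfrac12(P+Q),\qquad \nu_1=(\lambda-\tfrac12)(P-Q),\qquad \nu_2=\lambda(Q-cP).$$
Then $\mu=\nu_1+\nu_2$ and $|\nu_1|,|\nu_2|\le2\lambda\mu$. By (1), both $\|\nu_1S\|$ and $\|(b\nu_2)S\|$ are at most $\lambda\delta$, and $\mu(|b|)\ge1/8$.

Let $r=2k-1$, and let $\bar\mu,\bar f,\bar b$ be the $r$-fold tensor powers of $\mu,f,b$. Expand $\bar\mu=(\nu_1+\nu_2)^{\otimes r}$ into $2^r$ terms. Let $N_1$ be the sum of the terms with at least $k$ factors $\nu_1$. Let $N_2$ be the sum of the others, each of which has at least $k$ factors $\nu_2$. Then $N_1$ has mass zero, and
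$$|N_1|\le(4\lambda)^r\bar\mu,\qquad \|N_1S\|\le(4\lambda)^r\delta^k,\qquad \|(\bar bN_2)S\|\le(4\lambda)^r\delta^k.$$

Set $\tau=\frac12(4\lambda)^{-r}$. Consider two models with actions $\pm1$ and $Z=0$:

| Model | State law | $\mathbb E[A\mid Y_D]$ |
|---|---|---|
| 0 | $\bar\mu$ | $(1+\tau)\bar f/2$ |
| 1 | $\bar\mu+\tau N_1$ | $\bar f/2$ |

Both state laws are probability measures that are at least $\bar\mu/2$.

If the state law is $p$ and $m(x)=\mathbb E[A|x]$, then $(Y_S,A)$ has law $\frac12[pS(y)+a\,(mp)S(y)]$. Between the two models, $p$ differs by $\tau N_1$ and $mp$ differs by $-\tau\bar bN_2/2$. So the observed laws are at distance at most $\delta^k$.

At state $x$, the two behaviors are at total variation distance $\tau|\bar b(x)|/4$. By the triangle inequality, the two losses of any target policy sum to at least
$$\frac\tau8\,\bar\mu(|\bar b|)\ge\frac{(32\lambda)^{-r}}{16}>2\varepsilon_k.$$
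The two-point bound gives $n\ge\delta^{-k}$. ∎

### Proof of Theorem 2

Proposition 3 gives (e) ⇒ (d), and Proposition 5 gives (d) ⇒ (c). Clearly (c) implies (a) and (b). It remains to show that (a) and (b) both fail when (e) fails.

Suppose $D$ is not a garbling of $T$. Take $d=1$ and $p$ uniform, and let the demonstrator's action be its reading. The loss is continuous on the compact set of target policies, and it never vanishes. So it is bounded away from zero, whatever the sample size.

Otherwise Proposition 4(ii) applies, with a constant $c$ that does not depend on $\delta$. Proposition 6 with $k=1$ requires $1/\delta$ samples at a fixed accuracy. Since $\delta$ is arbitrary, (b) fails.

If (a) held, classes of two binary policies would need at most $C(d/\varepsilon)^C$ samples for some $C$. Fix $\delta$, and hence $d_0$. Proposition 6 would give
$$\delta^{-k}\le C\big((2k-1)d_0/\varepsilon_k\big)^C\qquad\text{for all }k.$$
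Taking $k$th roots and letting $k\to\infty$ yields $1/\delta\le(32/(1-c))^{2C}$. This is false for small $\delta$. ∎

### Proof of Remark 1

The implications (d) ⇒ (c) ⇒ (a), (b) and the necessity of the garbling condition did not use Assumption 1. Assume (a) or (b), and group the states into classes by the support of their row of $D$.

Suppose two states from different classes have overlapping rows of $S$. Let $P$ and $Q$ be uniform on the strings of these two states with even and odd parity. The demonstrator reads the parity exactly, so we can let $f$ be the indicator of even parity. Also $\|(P-Q)S\|=2\vartheta^d$, where $\vartheta<1$ is the total variation distance between the two rows of $S$. Thus (1) holds with $c=0$ and arbitrarily small $\delta$. As in the previous proof, this contradicts both (a) and (b).

So $S$ reveals the class, and both $I_S$ and $I_{D_t}$ split into sums over the classes. Theorem 2 applies within each class and gives $S\succeq D_t$ there for some $t>0$. By the first paragraph of the proof of Proposition 2, the inequality $I_{D_t}\le I_S$ on a class holds for unnormalized $q$ and arbitrary $u$. The smallest of these values of $t$ works for all classes, because $D_{t'}$ is a garbling of $D_t$ when $t'\le t$. Summing over the classes gives (d). ∎

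### Proof of Theorem 3

Rescale so that $\sigma_D=1$.

*Sufficiency.* The target agent simulates $D$ by adding noise. By adding noise to $Y_S$ if necessary, we may assume $\rho\ge1/2$. Put $s=1-\rho$.

For a policy $\pi$ and a spectator reading $y$, let $\omega_j(y)$ be the weights of $\xi\mapsto\pi(y+\sqrt s\,\xi)$, where $\xi$ is standard Gaussian. Take $z$-correlated $\xi,\xi'$. Given $X=x$, the vectors $Y_S+\sqrt s\,\xi-x$ and $Y_S+\sqrt s\,\xi'-x$ are standard Gaussians with correlation $1-s+sz$. So (3) holds, with $v_k$ the weights of $\pi(x+\cdot)$.

The bound in (2) does not depend on $d$, and each constraint involves finitely many values of $g$. A diagonal argument therefore gives one $g$ that satisfies (2) for all $k\ge0$. Set
$$h'_\pi(y)=\sum_jg(j)\,\omega_j(y),\qquad h_{\pi,a}(y)=\mathbb E\,\pi(a\mid y+\sqrt s\,\xi).$$
These functions have the bias and second-moment bounds used in the proof of Proposition 5, with $t=2s$. The exponent becomes $4/t-2=2\rho/(1-\rho)$.

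*Necessity.* Suppose $\sigma_T>1$. Take $X$ uniform on $\{\pm1\}$ and $A=\operatorname{sign}Y_D$. The demonstrator's action laws at the two states are at total variation distance $2\Phi(1)-1$. For any target policy this distance is at most $2\Phi(1/\sigma_T)-1$. So the loss is bounded away from zero.

Suppose $\sigma_S\ge1$. Extra noise cannot help the spectator, so assume $\sigma_S=1$. Repeat the proof of Proposition 4(i) with blocks of one coordinate: $Q_0$ is the point mass at $0$, $P_\pm$ are the point masses at $\pm L$, and $f_0=\operatorname{sign}$. Then (4) holds, $Q_0(|b_0|)=0$, and
$$\Lambda(y)=e^{L^2/2}/\cosh(Ly)\le B$$
everywhere. The hiding and parity steps give (1) with $c=0$ for every $\delta>0$. The proofs of Proposition 6 and Theorem 2 then apply unchanged, so Task 2 is neither polynomial nor dimension-free. ∎
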